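\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Shape}{\mathsf{Shape}}
\newcommand{\Near}{\mathsf{Near}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
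\allowdisplaybreaks

\title{Near-Optimal Projection-free Online Convex Optimization\\ with Adversarial Constraints in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with adversarial constraints when the decision set $\X\subset\R^d$ can be accessed only through one linear optimization call per round. Sarkar et al.\ and Wang et al.\ obtained $\tilde O(T^{3/4})$ regret and cumulative constraint violation (CCV) over $T$ rounds. Under the same assumptions, feedback and oracle budget, we bound both quantities by
\[
\tilde O\big(\min\{T^{3/4},\ \sqrt T+d^{3/2}\}\big).
\]
For every $d$ and $T$, this is the minimax value of the larger of the two, up to logarithmic factors. In particular, one call per round gives $\tilde O(\sqrt T)$ regret and CCV for all $d\le T^{1/3}$, with no factor depending on the dimension or the shape of $\X$. We also determine the dimension-free rate up to constants. Our policy has $O(T^{3/4})$ regret and $O(T^{3/4}\log^{1/4}T)$ CCV, and the factor $\log^{1/4}T$ is necessary.

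The main ingredient is a new algorithm for unconstrained online convex optimization. It runs exponential weights on an outer approximation of $\X$ and overreacts to the losses at logarithmically many scales. The resulting negative regret pays for the rounds in which the oracle has not yet supplied the points that the algorithm needs.
\end{abstract}

\section{Introduction}
In Online Convex Optimization (OCO), a learner repeatedly chooses a point of a convex set $\X\subset\R^d$ and tries to do as well as the best fixed point in hindsight \citep{hazan}. Constrained OCO (COCO) adds constraints that also arrive online. Once the learner has chosen $x_t\in\X$ in round $t$, an adversary discloses a convex cost $f_t$ and a convex constraint function $g_t$. The learner is judged by
\begin{equation}\label{metrics}
\Reg_T(x^\star)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad
\CCV_T=\sum_{t=1}^T g_t(x_t)^+ ,
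\end{equation}
where $x^\star\in\X$ is any point with $g_t(x^\star)\le0$ for all $t$. If projections onto $\X$ are available, then $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV are attainable \citep{sv24}.

Projection-free policies use a linear optimization oracle (LOO) for $\X$ instead. With one call per round, the Online Conditional Gradient (OCG) algorithm of \citet{hk} has $O(T^{3/4})$ regret for OCO. For COCO, \citet{gk24} obtained $\tilde O(T^{3/4})$ regret and $O(T^{7/8})$ CCV. The main theorem of \citet{sarkar}, which is our starting point, bounds both metrics by $\tilde O(T^{3/4})$. Independently, \citet{wang} proved $O(T^{3/4})$ regret and $O(T^{3/4}\log T)$ CCV. To our knowledge these are the best published guarantees for general decision sets. Table~\ref{table} in Appendix~\ref{related} collects them.

Three recent papers show that no dimension-free regret bound can have an exponent below $3/4$ \citep{agg,msinha,weibel}. Their hard instances have dimension at least of order $\sqrt T\log T$, and \citet{msinha} asks which rates are unavoidable when the dimension is fixed independently of the horizon. A simple upper bound comes from simulating each projection by a cutting-plane method. This takes $\tilde O(d)$ rounds per projection and leads to $\tilde O(\sqrt{dT})$ regret. We show that the dimension need not multiply $\sqrt T$ at all. Its true cost is an additive term of order $d^{3/2}$. At $d=T^{1/3}$, for example, the exponent of $T$ is $3/4$ for OCG-based policies, $2/3$ for simulated projections, and $1/2$ for our policy.

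\subsection{Our contributions}
\begin{enumerate}
\item We give a COCO policy with first-order feedback and at most one LOO call per round such that (Theorem~\ref{main})
\begin{align*}
\Reg_T&=O\big(\min\{T^{3/4},\ \sqrt T+d^{3/2}\log^{7/2}T\}\big),\\
\CCV_T&=O\big(\min\{T^{3/4}\log^{1/4}T,\ \sqrt{T\log T}+d^{3/2}\log^{9/2}T\}\big).
\end{align*}
Both bounds are polynomially smaller than those of \citet{sarkar} and \citet{wang} when $d\le T^{1/2-c}$ for a fixed $c>0$. The CCV bound is smaller in every dimension.
\item As a subroutine, we design an OCO algorithm with one LOO call per round and regret $O(\sqrt T)+\tilde O(d^{3/2})$ (Theorem~\ref{oco}). It needs no smoothness of the costs and no curvature or inscribed ball for $\X$.
\item We prove that in high dimension any policy with regret $T^{1-\Omega(1)}$ has CCV $\Omega(T^{3/4}\log^{1/4}T)$. We also show that each metric is $\Omega(\min\{T^{3/4},d^{3/2}\})$ (Theorem~\ref{lower}). Both proofs build on the hard instance of \citet{agg}, from which the second bound already follows up to logarithmic factors.
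\end{enumerate}
The resource we optimize is the number of oracle calls. The remaining work of the new subroutine can be done in randomized polynomial time, but it is much heavier than that of OCG.

\section{Preliminaries: OCO with One Oracle Call per Round}\label{prelim}
Our policy hands surrogate gradients to an OCO subroutine, so we begin with linear losses $\ell_t\in\R^d$. We assume that $\|\ell_t\|\le G$, and allow $\ell_t$ to depend on $x_t$. The set $\X$ is compact and convex with diameter at most $D$, a point $x_0\in\X$ is given, and the oracle returns $\mathcal O(c)\in\arg\min_{x\in\X}\ip cx$. Norms are Euclidean and $\ball$ is the closed unit ball.

\paragraph{Normalization:} Divide the losses by $G$, put $\eps=1/(4T)$, and let
\[
K=\frac{\X-x_0}{2D}+\eps\ball .
\]
Then $\eps\ball\subseteq K\subseteq\ball$, and $K$ has diameter at most $1$. The \emph{reply} to a query $q$ is
\[
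v=\frac{\mathcal O(-q)-x_0}{2D}+\eps\frac{q}{\|q\|},
\]
with $0/\|0\|=0$. It maximizes $\ip q\cdot$ over $K$ and costs one call. The algorithm will output convex combinations of $0$ and the replies. The action actually played is the same combination of $x_0$ and the outputs of $\mathcal O$. It lies in $\X$, and after normalization it is within $\eps$ of the algorithm's output. Hence a bound $\rho$ on the normalized regret against all $u$ with $u+\eps\ball\subseteq K$ gives the bound $2GD(\rho+1/4)$ on $\X$.

\subsection{A Multiscale Cutting-Plane Algorithm}
The parameters are
\begin{equation}\label{params}
n=d\log\frac8\eps,\quad J=\Big\lceil\log_2\frac1\eps\Big\rceil,\quad \theta=\frac1{150J},\quad
\kappa=\frac{\eps\theta}4,\quad \beta=\min\Big\{\frac n{\sqrt T},\ \frac{\theta^2}{128\sqrt n}\Big\},
\end{equation}
together with the scales $\theta_j=2^{j-J}\theta$ for $0\le j\le J$. The algorithm stores a finite set $V\subset K$, and we write $P=\conv V$. It uses three operations that do not involve the oracle. For a log-concave law $\pi$ with mean $\bar u$ and covariance $\Sigma$:
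\begin{itemize}
\item $\Mean(\pi)$ is any vector $y$ with $|\ip c{y-\bar u}|\le\kappa\sqrt{c^\top\Sigma c}$ for all $c$;
\item $\Shape(\pi)$ is any symmetric positive definite $A$ with $\Sigma/2\preceq A^2\preceq\Sigma$;
\item $\Near(x)$ is any $p\in P$, given with its convex weights, such that $\ip{x-p}{v-p}\le\eps^2/2$ for all $v\in V$.
\end{itemize}

Time is divided into epochs. An epoch starts from the mean $y$ and the shape $A$ of an exponential weights distribution on a set $\mathcal E\supseteq K$. During the epoch the algorithm aims at the point $y+Aw$, where
\begin{equation}\label{wdef}
w=6r^J+\frac1J\sum_{j=0}^{J-1}r^j
\end{equation}
and $r^j$ is a gradient descent iterate confined to the ball $\theta_j\ball$. The first term reacts to the losses more strongly than exponential weights would. The other terms earn a profit whenever the losses drift at one of the smaller scales.

The algorithm can play only points of $P$, so its queries must keep $P$ close to this moving target. We split the target by scale. Summation by parts gives
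\begin{equation}\label{split}
w=7r^0+\frac1J\sum_{j=1}^Jz^j,\qquad z^j=(7J-j)(r^j-r^{j-1}).
\end{equation}
The first rounds of an epoch, called \emph{centering} rounds, bring $P$ close to $y$. In the remaining \emph{tracking} rounds, a separate tracker tries to certify that $y+Az^j$ is close to $P$, for each $j$. Both tasks use cutting planes in the space of queries, on the sets
\[
\mathcal C=\{q\in\ball:\ip q{v-y}\le0\ \ \forall v\in V\},\qquad
\mathcal S=\{q\in\eps^{-1}\ball:\ip q{v-y}\le1\ \ \forall v\in V\}.
\]
These sets, like $P$, $w$ and $z^j$, always refer to the current values of the variables. Let $\nu_\zeta$ be the law on $\mathcal S$ with density proportional to $\exp(2d\ip q{A\zeta})$.

\begin{algorithm}[t]
\caption{Multiscale Cutting-Plane Algorithm}\label{alg:oco}
\begin{algorithmic}[1]
\STATE Initialize $\mathcal E\gets\ball$ and $L\gets0$
\FOR{each epoch}
\STATE Let $\pi$ have density proportional to $\exp(-\frac n2\|u\|^2-\beta\ip Lu)$ on $\mathcal E$
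\STATE $y\gets\Mean(\pi)$, \ $A\gets\Shape(\pi)$, \ $V\gets\{0\}$, \ mode $\gets$ centering
\STATE Set the anchor $a$, the iterates $r^0,\dots,r^J$ and the pointers $\zeta^1,\dots,\zeta^J$ to $0$
\FOR{rounds $t=1,2,\dots$ of the epoch}
\STATE If $\|y-\Near(y)\|\le\eps$, set mode $\gets$ tracking
\IF{mode $=$ centering}
\STATE $q\gets y-a$ if $t$ is odd, and $q\gets\Mean(\text{uniform law on }\mathcal C)$ if $t$ is even
\ELSE
\STATE Run Algorithm~\ref{alg:track} for $j=1,\dots,J$. Let $q$ be the proposal of the stalled tracker of largest index. If no tracker stalls, skip lines \ref{l:query} and \ref{l:cut} in this round
\ENDIF
\STATE Output $x_t=\Near(y+Aw)$, observe $\ell_t$, and set $L\gets L+\ell_t$
\STATE For $0\le j\le J$, replace $r^j$ by the point of $\theta_j\ball$ closest to $r^j-\beta A\ell_t$
\STATE\label{l:query} Query $q$ and add the reply $v$ to $V$. In an odd centering round, replace $a$ by the point of the segment $[a,v]$ closest to $y$
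\STATE\label{l:cut} If $\ip q{v-y}<\|Aq\|/6$, declare a \emph{cut} and set $\mathcal E\gets\mathcal E\cap\{u:\ip qu\le\ip qv\}$
\STATE End the epoch if there was a cut or if $\|r^J\|\ge\theta/2$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Tracker $j$ (makes no oracle calls)}\label{alg:track}
\begin{algorithmic}[1]
\LOOP
\STATE $\hat q\gets\Mean(\nu_{\zeta^j})$
\STATE If $\|A\hat q\|\ge6$, stop as \emph{stalled} and propose $\hat q$
\STATE If $\zeta^j=z^j$, stop as \emph{ready}
\STATE Move $\zeta^j$ towards $z^j$ by the distance $\min\{\|z^j-\zeta^j\|,\ \eps^2/(2d)\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{oco}
There is an absolute constant $C$ with the following property. For every $d,T\ge1$, Algorithm~\ref{alg:oco} makes at most one LOO call per round, and its actions $x_t\in\X$ satisfy
\[
\sum_{t=1}^\tau\ip{\ell_t}{x_t-u}\le GD\Big(11\sqrt T+C\,d^{3/2}\log^{7/2}(2T)\Big)
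\]
for all $\tau\le T$, all $u\in\X$, and all adaptively chosen losses of norm at most $G$.
\end{theorem}
The proof is in Appendix~\ref{proofs}.

\begin{remark}[Origin of the exponent $3/2$]
Centering takes $O(n)$ rounds, and the error in its $t$-th round is $O(1/\sqrt t)$. Starting an epoch therefore costs $O(\sqrt n)$. Every completed epoch earns negative regret of order $\theta^2/\beta$, from either the cut or the overreaction. So we can afford $\beta\approx\theta^2/\sqrt n$, and the usual term $n/\beta$ of exponential weights becomes $\tilde O(d^{3/2})$. No bound on the number of epochs is needed.
\end{remark}

\begin{remark}[Running time]\label{time}
Theorem~\ref{oco} holds for all valid outputs of $\Mean$, $\Shape$ and $\Near$. With exact moments the algorithm is deterministic. With sampled moments it uses $\mathrm{poly}(d,T,1/\alpha)$ arithmetic operations, and the bound holds with probability at least $1-\alpha$. See Appendix~\ref{implementation}.
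\end{remark}

\section{Projection-free COCO}
We work under the three assumptions of \citet{sarkar}. As there, the learner knows $T$, $G$, $D$ and a starting point $x_0\in\X$.

\begin{assumption}[Convexity and Lipschitzness]\label{a1}
The set $\X\subset\R^d$ is compact and convex, with diameter at most $D$. All $f_t$ and $g_t$ are convex and $G$-Lipschitz, and the observed subgradients have norm at most $G$.
\end{assumption}
\begin{assumption}[Feasible benchmark]\label{a2}
Some $x^\star\in\X$ has $g_t(x^\star)\le0$ for every $t\le T$. Regret is taken against such points.
\end{assumption}
\begin{assumption}[Oracle access]\label{a3}
All further information about $\X$ comes from the oracle $\mathcal O$.
\end{assumption}

\subsection{Algorithm Design and Analysis}
When tuned for horizon $H$, OCG is deterministic, makes one call per round, and has regret $O(GDH^{3/4})$ on losses of norm at most $G$ (\citealp{hk}; \citealp[Chapter~7]{hazan}). Padding with zero losses extends this bound to every prefix. Let $\mathcal A(H)$ be whichever of OCG and Algorithm~\ref{alg:oco} has the smaller bound for horizon $H$ and losses of norm at most $2G$. On every prefix its regret is at most $2GD\,\mathcal R(H)$, where
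\begin{equation}\label{Rdef}
\mathcal R(H)=C'\min\big\{H^{3/4},\ \sqrt H+d^{3/2}\log^{7/2}(2H)\big\}
\end{equation}
and $C'\ge1$ is an absolute constant.

Algorithm~\ref{alg:coco} runs this subroutine in phases on the surrogate costs
\begin{equation}\label{surrogate}
\hat f_t=2^{-k}f_t+g_t^+ ,
\end{equation}
where the \emph{level} $k$ is constant within a phase. Raising the level as violations accumulate is a discrete form of the exponential Lyapunov method of \citet{sv24}, and restarts were used by \citet{wang}. We add two features. Phases are capped at about $T/\log T$ rounds, with the level lowered at each time-out, which reduces the CCV. An initial warm-up phase earns the negative regret that pays for these extra restarts.

\begin{algorithm}[t]
\caption{Projection-free COCO with Capped Phases}\label{alg:coco}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $m=\lceil\log_2T\rceil$, \ $H=\lceil T/m\rceil$, \ $U=2GD\,\mathcal R(H)$
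\STATE \textbf{In every round:} play the action $x_t$ of the current subroutine and pass it the loss vector $2^{-k}\nabla f_t(x_t)+\one\{g_t(x_t)>0\}\nabla g_t(x_t)$. Let $Q$ be the sum of $g_t(x_t)^+$ over the current phase. Halt after $T$ rounds in total
\STATE \textbf{Warm-up phase:} set $k\gets0$ and run $\mathcal A(T)$ until $Q\ge(m+2)U$
\LOOP
\STATE \textbf{Regular phase:} run a new copy of $\mathcal A(H)$ until $Q\ge3U$ or $H$ rounds have passed
\STATE If $Q\ge3U$, set $k\gets k+1$. Otherwise the phase is a \emph{time-out}; set $k\gets\max\{k-1,0\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $T\ge2$. Under Assumptions \ref{a1}--\ref{a3} and against any adaptive adversary, Algorithm~\ref{alg:coco} makes at most one LOO call per round and guarantees
\begin{align*}
\Reg_T&=O\Big(GD\min\big\{T^{3/4},\ \sqrt T+d^{3/2}\log^{7/2}T\big\}\Big),\\
\CCV_T&=O\Big(GD\min\big\{T^{3/4}\log^{1/4}T,\ \sqrt{T\log T}+d^{3/2}\log^{9/2}T\big\}\Big).
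\end{align*}
The implied constants are absolute.
\end{theorem}
The next two subsections prove the theorem.

\subsection{Regret Decomposition within a Phase}
Fix a feasible benchmark $x^\star$ and a phase $I$ at level $k$, finished or not. Let $\Reg_I$ and $Q_I$ be the sums in \eqref{metrics} restricted to $I$. The vector passed to the subroutine is a subgradient of $\hat f_t$ at $x_t$, and its norm is at most $2G$. Since $g_t(x^\star)^+=0$,
\begin{equation}\label{decomp}
Q_I+2^{-k}\Reg_I=\sum_{t\in I}\big(\hat f_t(x_t)-\hat f_t(x^\star)\big)\le
\begin{cases}2GD\,\mathcal R(T)&\text{in the warm-up,}\\ U&\text{in a regular phase.}\end{cases}
\end{equation}
In every round, Lipschitzness also gives $g_t(x_t)^+\le GD\le U/2$ and $f_t(x_t)-f_t(x^\star)\ge-GD$.

\subsection{Regret and CCV Bounds}
\paragraph{Regret:} If the warm-up never ends, \eqref{decomp} gives $\Reg_T\le2GD\,\mathcal R(T)$. Otherwise consider, between phases, the quantity
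\[
\Psi=(\text{regret of the finished regular phases})+2^{k+1}U ,
\]
which starts at $2U$. By \eqref{decomp}, a finished phase at level $k$ changes it as follows.
\begin{itemize}
\item If $Q_I\ge3U$, then $\Reg_I\le-2^{k+1}U$, while the second term grows by $2^{k+1}U$.
\item In a time-out with $k\ge1$, we have $\Reg_I\le2^kU$, while the second term falls by $2^kU$.
\item In a time-out with $k=0$, we have $\Reg_I\le U$, and the second term is unchanged.
\end{itemize}
There are at most $T/H\le m$ time-outs. Hence
\begin{equation}\label{psi}
\Psi\le(m+2)U
\end{equation}
throughout. An unfinished last phase has regret at most $2^kU$, so the regular phases together have regret at most $(m+2)U$. By \eqref{decomp}, the finished warm-up has regret at most $2GD\,\mathcal R(T)-(m+2)U$. In all cases,
\begin{equation}\label{regfinal}
\Reg_T\le2GD\,\mathcal R(T).
\end{equation}

\paragraph{CCV:} The first term of $\Psi$ is at least $-GDT\ge-UT/2$. Thus \eqref{psi} gives $2^{k+1}\le m+2+T/2\le4T$, so $k\le m+1$. The level falls at most $m$ times, and therefore rises at most $2m+1$ times. Counting time-outs and an unfinished phase, there are at most $3m+2$ regular phases. Each has $Q_I\le4U$, and the warm-up has $Q_I\le(m+3)U$. Consequently
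\begin{equation}\label{ccvfinal}
\CCV_T\le(13m+11)U\le48\,GD\,m\,\mathcal R(\lceil T/m\rceil).
\end{equation}
Substituting \eqref{Rdef} into \eqref{regfinal} and \eqref{ccvfinal} proves Theorem~\ref{main}.\qed

\section{Lower Bounds for Projection-free COCO}
We use the oracle model of \citet{agg} and \citet{msinha}. A policy, possibly randomized, receives $d,T,G,D$ and $x_0$. It makes at most one LOO call per round, and may see $f_t$ and $g_t$ in full after playing $x_t$. It is \emph{admissible} if its actions lie in $\X$ almost surely, for every set, oracle and function sequence allowed by Assumption~\ref{a1}. In other words, membership in $\X$ is a hard requirement that does not rely on Assumption~\ref{a2}. Algorithm~\ref{alg:coco} and the OCG-based policies cited above are admissible. Below, an \emph{instance} is fixed before play and satisfies Assumptions \ref{a1}--\ref{a3}.

\begin{theorem}\label{lower}
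There is an absolute constant $c>0$ such that the following hold for every admissible policy.
\begin{enumerate}
\item[(a)] If $d\ge161$ and $T\ge80$, then on some instance both $\E\,\Reg_T$ and $\E\,\CCV_T$ are at least $c\,GD\min\{T^{3/4},d^{3/2}\}$.
\item[(b)] Let $\gamma\in(0,1)$, let $T$ be sufficiently large in terms of $\gamma$, and let $d\ge8\sqrt{T\log T}$. If $\E\,\Reg_T\le GD\,T^{1-\gamma}$ on all instances, then on some instance
\[
\E\,\CCV_T\ge c\,GD\,T^{3/4}(\gamma\log T)^{1/4}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{lowerproof}. Regret $\Omega(GD\sqrt T)$ is unavoidable even on a known segment with no constraints \citep[Chapter~3]{hazan}. Together with part (a) and Theorem~\ref{main}, this shows that for all $d$ and $T$ the minimax value of $\max\{\E\,\Reg_T,\E\,\CCV_T\}$ is
\[
\tilde\Theta\big(GD\min\{T^{3/4},\ \sqrt T+d^{3/2}\}\big).
\]
For $d\ge8\sqrt{T\log T}$, parts (a) and (b) show that both bounds of Theorem~\ref{main} are tight up to constants.

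\section{Conclusion}
With one linear optimization per round, COCO has three regimes. Up to logarithms, the best common bound on regret and CCV is $\sqrt T$ for $d\le T^{1/3}$, $d^{3/2}$ for $T^{1/3}\le d\le\sqrt T$, and $T^{3/4}$ for $d\ge\sqrt T$. We have not determined the logarithmic factors in the middle regime, or the best CCV taken by itself when $d<T^{1/3}$. It also remains open whether Theorem~\ref{oco} can be matched with, say, $O(d^2)$ arithmetic operations per round.

\appendix
\section{Related Work}\label{related}
\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Regret & CCV & Access to $\X$\\
\midrule
\citet{sv24} & $O(\sqrt T)$ & $O(\sqrt T\log T)$ & Projection\\
\citet{gk24} & $\tilde O(T^{3/4})$ & $O(T^{7/8})$ & LOO\\
\citet{sarkar} & $\tilde O(T^{3/4})$ & $\tilde O(T^{3/4})$ & LOO\\
\citet{wang} & $O(T^{3/4})$ & $O(T^{3/4}\log T)$ & LOO\\
Simulated projections & $\tilde O(\sqrt{dT})$ & $\tilde O(\sqrt{dT})$ & LOO\\
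\textbf{This paper} & $O(T^{3/4})$ & $O(T^{3/4}\log^{1/4}T)$ & LOO\\
\textbf{This paper} & $O(\sqrt T)+\tilde O(d^{3/2})$ & $O(\sqrt{T\log T})+\tilde O(d^{3/2})$ & LOO\\
\bottomrule
\end{tabular}
\caption{COCO with convex Lipschitz costs and constraints on a general convex set. Every LOO row uses at most $T$ calls. The last two rows hold simultaneously.}\label{table}
\end{table}

\paragraph{Projection-free OCO:} Perturbed-leader methods beat $T^{3/4}$ in low dimension for special costs. They give $O(\sqrt{dT})$ expected regret for linear costs and $O(\sqrt d\,T^{2/3})$ for smooth costs \citep{hm}. The linear bound does not extend to convex costs by linearization, because the subgradient depends on the random action. Membership and separation oracles allow $\tilde O(\sqrt T)$ bounds with geometric constants, for OCO \citep{mh,gk22} and for COCO \citep{lu}, but they supply different information about $\X$. The row ``simulated projections'' refers to solving the dual of each projection problem by a cutting-plane method \citep{lsw}, while holding the action fixed for $\tilde O(d)$ rounds. We regard this as folklore and do not use it.

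\paragraph{COCO with a known decision set:} When access to $\X$ is unrestricted, the CCV can be pushed below $\sqrt T$ in low dimension. \citet{sv25} do so at the price of larger regret, and \citet{bala} do so in the plane. These works do not have an oracle budget.

\paragraph{Origins of the tools:} Exponential weights with a Gaussian prior is a known relative of gradient descent \citep{vdh}. Our volume arguments are those of the center-of-gravity method with approximate centroids \citep{bv}. The anchor update is the Frank--Wolfe iteration of \citet{gilbert}. Letting an online iterate leave the set, and using an LOO to approximate or separate it, is due to \citet{gk22}. \citet{gm} exploit the slow motion of barrier-regularized iterates in a local norm to save computation when an explicit barrier is given, and this suggested our epochs. The parts we believe to be new are the trackers, the splitting \eqref{split}, and the use of overreaction to pay for oracle delays.

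\subsection{Relation to Aggarwal (2026)}
\citet{agg} determines the dimension-free minimax regret of unconstrained OCO for every oracle budget. His hard set is the product of a cube and a simplex. With one call per round it has dimension $O(\sqrt T\log T)$, so shortening the horizon gives $\tilde\Omega(d^{3/2})$ regret for smaller $d$. His losses have a common minimizer, so they can also be read as constraints. Theorem~\ref{lower}(a) only removes the logarithms from this consequence, by revealing one sign per block. Lemma~\ref{hull} is his as well. The new lower bound is Theorem~\ref{lower}(b), which chains $\Theta(\log T)$ copies of the set using geometrically growing rewards. His upper bound with one call per round is $O(T^{3/4})$ in every dimension.

\section{Proofs for the Multiscale Cutting-Plane Algorithm}\label{proofs}
We work in the normalized problem of Section~\ref{prelim}. Note that $n\ge\max\{d,3\}$, $\theta\le1/300$ and $\kappa\le\theta/16<10^{-3}$. Replies are maximizers over $K$, so $K\subseteq\mathcal E\subseteq\ball$ at all times. A density proportional to $e^{-n\|u\|^2/2}$ times a log-concave function has covariance at most $I/n$ \citep{bl}. Hence
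\begin{equation}\label{Abound}
\|A\|_{\mathrm{op}}\le1/\sqrt n .
\end{equation}

\subsection{Proof of Theorem \ref{oco}}
Stop the algorithm after round $\tau$, so that the last epoch may be unfinished. Fix an epoch and number its rounds $t=1,\dots,N$. A subscript $t$ on $r^j$, $z^j$, $w$ or $a$ denotes its value at the start of round $t$. Define
\[
\delta_t=-\beta A\ell_t,\qquad \Delta=\sum_{t=1}^N\ell_t,\qquad s=-\beta A\Delta,\qquad o^j_t=r^j_t+\delta_t-r^j_{t+1}.
\]
Thus $o^j_t$ is the part of the step that overflows the ball $\theta_j\ball$. Put
\[
W_j=\sum_{t=1}^N\|o^j_t\|,\qquad W=\sum_{j=0}^{J-1}\theta_jW_j .
\]
We have $\|\delta_t\|\le\beta/\sqrt n\le\theta/2$, and $\|r^J_t\|<\theta/2$ for $t\le N$. So the top scale never overflows:
\begin{equation}\label{top}
W_J=0,\qquad r^J_{N+1}=s,\qquad\|s\|\le\theta .
\end{equation}
Let $\chi=1$ if the epoch ends with a cut, and $\chi=0$ otherwise. Let $Z$ and $Z'$ be the values of
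\[
\int_{\mathcal E}\exp\big(-\tfrac n2\|u\|^2-\beta\ip Lu\big)\,du
\]
before and after the epoch. Since $A$ is symmetric and $\|\ell_t\|\le1$,
\begin{equation}\label{three}
\beta\sum_{t=1}^N\ip{\ell_t}{x_t}+\log\frac{Z'}Z\le
\underbrace{\beta\ip\Delta y+\log\frac{Z'}Z}_{(\mathrm A)}
-\underbrace{\sum_{t=1}^N\ip{\delta_t}{w_t}}_{(\mathrm B)}
+\beta\underbrace{\sum_{t=1}^N\|x_t-y-Aw_t\|}_{(\mathrm C)} .
\end{equation}
The following lemmas, proved in Appendices \ref{pfA}--\ref{pfC}, bound the three terms.

\begin{lemma}\label{lemA}
$(\mathrm A)\le2\|s\|^2+\theta^2/8-\chi/20$.
\end{lemma}
\begin{lemma}\label{lemB}
$(\mathrm B)\ge3\|s\|^2+W/J-7N\beta^2/(2n)$.
\end{lemma}
\begin{lemma}\label{lemC}
$(\mathrm C)\le16\sqrt n+\sqrt n\,W/(J\theta^2)+4\eps N$.
\end{lemma}

By \eqref{params}, $\beta\sqrt n\le\theta^2/128$. The term $W/J$ of Lemma~\ref{lemB} therefore absorbs the $W$-term of $\beta\cdot(\mathrm C)$, and \eqref{three} becomes
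\[
\beta\sum_{t=1}^N\ip{\ell_t}{x_t}+\log\frac{Z'}Z\le
\Big[\frac{\theta^2}4-\|s\|^2-\frac\chi{20}\Big]+N\Big(\frac{7\beta^2}{2n}+4\beta\eps\Big).
\]
A finished epoch has $\chi=1$ or $\|s\|\ge\theta/2$, so its bracket is at most $0$. For an unfinished epoch the bracket is at most $\theta^2/4$.

Now sum over the epochs. The initial integral is at most $\vol(\ball)$. If $u+\eps\ball\subseteq K$, then restricting the final integral to this ball and applying Jensen's inequality shows that it is at least
\[
\eps^d\vol(\ball)\,e^{-n/2}\exp\Big(-\beta\sum_{t\le\tau}\ip{\ell_t}u\Big).
\]
Since $d\log(1/\eps)+n/2+\theta^2/4\le2n$, we obtain
\[
\sum_{t\le\tau}\ip{\ell_t}{x_t-u}\le\frac{2n}\beta+\frac{7\beta T}{2n}+1\le\frac{11}2\sqrt T+\frac{256\,n^{3/2}}{\theta^2}+1 .
\]
Finally, $n^{3/2}/\theta^2=O(d^{3/2}\log^{7/2}(2T))$. Undoing the normalization proves the theorem.\qed

\subsection{Supporting Lemmata}
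We use the following facts from \citet[Section~5]{lv}. Marginals of log-concave laws are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Prob(X\ge0)\ge1/e$ and $\Prob(|X|>h)\le e^{1-h}$ for $h\ge0$. In particular,
\begin{equation}\label{shallow}
\Prob(X>h)\ge1/e-h\qquad(h\ge0).
\end{equation}

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(i)] Let $\pi$ be a log-concave density. A closed half-space containing $\Mean(\pi)$ has mass at least $1/3$. Deleting its interior thus leaves mass at most $e^{-2/5}$.
\item[(ii)] If $X$ is log-concave with mean $0$ and standard deviation $\varsigma\le1/8$, then $\log\E e^X\le\varsigma^2$.
\item[(iii)] \citep{kv} If the density proportional to $e^{\ip cq}$ on a convex body $S\subset\R^d$ has mean $\bar q$, then $\max_{q\in S}\ip cq\le\ip c{\bar q}+d$.
\item[(iv)] $\|x-\Near(x)\|\le\dist(x,P)+\eps$.
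\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{shallow} the mass is at least $1/e-\kappa\ge1/3$, and $2/3\le e^{-2/5}$.

(ii) The tail bound gives $\E|X|^i\le e\,i!\,\varsigma^i$. Hence $\E e^X\le1+\varsigma^2/2+e\varsigma^3/(1-\varsigma)\le1+\varsigma^2$.

(iii) Let $q^\star$ be a maximizer. The sets $\lambda(S-q^\star)$ increase with $\lambda>0$, so
\[
\int_{\lambda(S-q^\star)}e^{\ip cq}\,dq=\lambda^d\int_Se^{\lambda\ip c{q-q^\star}}\,dq
\]
is nondecreasing in $\lambda$. Its logarithmic derivative at $\lambda=1$ is $d+\ip c{\bar q-q^\star}$.

(iv) For $p=\Near(x)$ and any $p'\in P$, we have $\|x-p'\|^2\ge\|x-p\|^2-2\ip{x-p}{p'-p}\ge\|x-p\|^2-\eps^2$.
\end{proof}

By (i), $y$ lies in the convex set $\mathcal E$. Thus $\|y\|\le1$ and $\|v-y\|\le2$ for all $v\in V$. Also, only the last round of an epoch can have a cut, so every earlier query and reply satisfy
\begin{equation}\label{nocut}
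\ip q{v-y}\ge\|Aq\|/6\ge0 .
\end{equation}

\begin{lemma}[Centering]\label{center}
If round $t$ of an epoch is a centering round, then $t\le6n$ and $\dist(y,P)\le\sqrt{8/t}$ at the start of that round.
\end{lemma}
\begin{proof}
Rounds $1,\dots,t$ are all centering rounds. In each of them $p=\Near(y)$ satisfies $\|y-p\|>\eps$, so $y\notin P$ by Lemma~\ref{tools}(iv). The unit vector $q_0=(y-p)/\|y-p\|$ obeys
\[
\ip{q_0}{v-y}=\ip{q_0}{v-p}-\|y-p\|\le-\eps/2\qquad(v\in V).
\]
Hence $\mathcal C$ contains the ball $q_0/2+(\eps/8)\ball$, whose volume is $e^{-n}\vol(\ball)$. In each even round before $t$, the reply $v$ differs from $y$, and by \eqref{nocut} the query lies in the half-space $\{q:\ip q{v-y}\ge0\}$. Adding $v$ to $V$ deletes the interior of this half-space from $\mathcal C$. Lemma~\ref{tools}(i) gives $\frac25\lfloor(t-1)/2\rfloor\le n$, so $t\le5n+2\le6n$.

In each odd round before $t$, \eqref{nocut} gives $\ip{a-y}{v-y}\le0$. The new anchor $a'$ therefore satisfies
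\[
\|a'-y\|^2\le\min_{0\le\lambda\le1}\big\{(1-\lambda)^2\|a-y\|^2+4\lambda^2\big\}=\big(\|a-y\|^{-2}+\tfrac14\big)^{-1}.
\]
Since $\|a_1-y\|\le1$, we get $\|a_t-y\|^{-2}\ge1+\lfloor t/2\rfloor/4\ge t/8$. The anchor always lies in $P$.
\end{proof}

By \eqref{split}, the targets of the trackers satisfy
\begin{equation}\label{zfacts}
z^j_1=0,\qquad\|z^j_t\|\le11J\theta_j\le\frac1{13},\qquad\sum_{t=1}^N\|z^j_{t+1}-z^j_t\|\le7J(W_{j-1}+W_j).
\end{equation}
The last bound holds because the step $\delta_t$ cancels between adjacent scales:
\[
z^j_{t+1}-z^j_t=(7J-j)(o^{j-1}_t-o^j_t).
\]

\begin{lemma}[Tracking]\label{track}
\begin{enumerate}
\item[(i)] If tracker $j$ stops as ready, then $\dist(y+Az^j,P)\le2\eps$.
\item[(ii)] Let $N_j$ be the number of rounds of the epoch whose query is the proposal of tracker $j$. Then $N_j\le3n+245\,nJ\,(W_{j-1}+W_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
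Let $\bar q$ be the true mean of $\nu_{\zeta^j}$. Since $\mathcal S\subseteq\eps^{-1}\ball$, we have $\|A(\hat q-\bar q)\|\le\kappa/\eps\le1/2$. Thus $\|A\bar q\|\le13/2$ whenever the tracker moves its pointer or stops as ready.

(i) Here $\zeta^j=z^j$. Lemma~\ref{tools}(iii) with $c=2dAz^j$, together with \eqref{zfacts}, gives
\[
\max_{q\in\mathcal S}\ip q{Az^j}\le\ip{A\bar q}{z^j}+\tfrac12\le1 .
\]
The set $\mathcal S$ is the polar of $\eps\ball\cup(V-y)$. By the bipolar theorem, $y+Az^j\in\conv\big((y+\eps\ball)\cup V\big)$. In a tracking round $\dist(y,P)\le\eps$, so every point of this hull is within $2\eps$ of $P$.

(ii) Consider the potential
\[
\Lambda=\log\int_{\mathcal S}\exp\big(2d\ip q{A\zeta^j}\big)\,dq .
\]
Initially $\Lambda\le\log\vol(\eps^{-1}\ball)$. At all times $\mathcal S\supseteq\frac12\ball$, so $\Lambda\ge\log\vol(\frac12\ball)$ by Jensen's inequality. These two values differ by $d\log(2/\eps)\le n$.

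As a function of $\zeta^j$, the potential has gradient $2dA\bar q$ and Hessian at most $4d^2\eps^{-2}I$. A pointer move of length $h\le\eps^2/(2d)$ thus raises it by at most $13dh+2d^2h^2/\eps^2\le14dh$. Such a move also reduces $\|\zeta^j-z^j\|$ by $h$. This distance starts at $0$ and grows only through moves of $z^j$. By \eqref{zfacts}, the pointer travels at most $7J(W_{j-1}+W_j)$ in total.

Adding a point to $V$ never raises $\Lambda$. Suppose that the proposal $\hat q$ of tracker $j$ is queried and there is no cut. Since $\|A\hat q\|\ge6$, the reply satisfies $\ip{\hat q}{v-y}\ge1$. Adding $v$ then deletes from $\mathcal S$ the interior of a closed half-space containing $\hat q$, and $\Lambda$ falls by at least $2/5$ by Lemma~\ref{tools}(i). At most one query of the epoch is a cut. Therefore
\[
\tfrac25(N_j-1)\le n+98\,dJ\,(W_{j-1}+W_j),
\]
and the claim follows from $n\ge\max\{d,3\}$.
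\end{proof}

\subsection{Proof of Lemma \ref{lemA}}\label{pfA}
Let $u\sim\pi$ have mean $\bar u$ and covariance $\Sigma$, and put $X=-\beta\ip\Delta{u-\bar u}$. Since $\Sigma\preceq2A^2$, its variance satisfies $\varsigma^2\le2\|s\|^2\le2\theta^2$. Let $\Gamma$ be the half-space retained by the cut, or $\Gamma=\R^d$ if $\chi=0$. Then
\[
(\mathrm A)=\beta\ip\Delta{y-\bar u}+\log\E\big[e^X\one\{u\in\Gamma\}\big].
\]
The first term is at most $\kappa\varsigma\le\theta^2/8$. If $\chi=0$, the second term is at most $2\|s\|^2$ by Lemma~\ref{tools}(ii).

If $\chi=1$, the last query is nonzero and satisfies $\ip q{v-\bar u}<(1/6+\kappa)\sqrt{q^\top\Sigma q}$. By \eqref{shallow}, $\pi(\Gamma)\le1-1/e+1/6+\kappa\le4/5$. By the Cauchy--Schwarz inequality and Lemma~\ref{tools}(ii) applied to $2X$, the second term is at most
\[
\tfrac12\log\tfrac45+2\varsigma^2\le-\tfrac1{10}+4\theta^2\le-\tfrac1{20}.
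\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lemB}}
If $o^j_t\ne0$, then it is a positive multiple of $r^j_{t+1}$, and $\|r^j_{t+1}\|=\theta_j$. So in all cases
\[
\|r^j_t+\delta_t\|^2\ge\|r^j_{t+1}\|^2+2\theta_j\|o^j_t\| .
\]
Expand the left side, sum over $t$, and use $r^j_1=0$ and $\|\delta_t\|^2\le\beta^2/n$:
\[
\sum_{t=1}^N\ip{\delta_t}{r^j_t}\ge\frac12\|r^j_{N+1}\|^2+\theta_jW_j-\frac{N\beta^2}{2n}.
\]
Combine these inequalities with the weights in \eqref{wdef}, which sum to $7$, and apply \eqref{top}.\qed

\subsection{Proof of Lemma \ref{lemC}}\label{pfC}
Let $e_t=\dist(y+Aw_t,P)$ at the start of round $t$. By Lemma~\ref{tools}(iv), $(\mathrm C)\le\eps N+\sum_te_t$.

\paragraph{Centering rounds:} By \eqref{wdef} and \eqref{Abound}, $\|Aw_t\|\le7\theta/\sqrt n$. Lemma~\ref{center} bounds the sum of $e_t$ over these rounds by
\[
\sum_{t\le6n}\Big(\sqrt{8/t}+\frac{7\theta}{\sqrt n}\Big)\le\big(2\sqrt{48}+42\theta\big)\sqrt n\le15\sqrt n .
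\]

\paragraph{Tracking rounds:} We have $7\|Ar^0_t\|\le7\theta2^{-J}\le\eps$. By \eqref{split} and the convexity of $\dist(\cdot,P)$,
\[
e_t\le\eps+\frac1J\sum_{i=1}^J\dist(y+Az^i_t,P).
\]
The $i$-th distance is at most $2\eps$ if tracker $i$ is ready, by Lemma~\ref{track}(i). If it is stalled, the distance is at most $\dist(y,P)+\|Az^i_t\|\le\eps+11J\theta_i/\sqrt n$. Hence $e_t\le3\eps$ if no tracker stalls. Otherwise let $j$ be the largest stalled index. The round is then counted by $N_j$, and since $\sum_{i\le j}\theta_i\le2\theta_j$,
\[
e_t\le3\eps+22\,\theta_j/\sqrt n .
\]
Because $W_J=0$, we have $\sum_{j=1}^J\theta_j(W_{j-1}+W_j)\le3W$. Lemma~\ref{track}(ii) now yields
\[
\frac{22}{\sqrt n}\sum_{j=1}^J\theta_jN_j\le\sqrt n\,\big(132\,\theta+16170\,JW\big)\le\sqrt n+\frac{\sqrt n\,W}{J\theta^2},
\]
where the last step uses $\theta^{-2}=22500J^2$. Adding the two kinds of rounds proves the lemma.\qed

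\subsection{Implementation by Sampling}\label{implementation}
We justify Remark~\ref{time} in the real-arithmetic model. To compute $\Near(x)$, start from $p=0$. While some $v\in V$ violates the defining inequality, replace $p$ by $p+(\eps^2/2)(v-p)$. As $\|v-p\|\le1$, each step lowers $\|x-p\|^2$ by at least $\eps^4/4$. All arguments have $\|x\|\le2$, so $16\eps^{-4}$ steps suffice.

A tracker makes $O(d\eps^{-2})$ moves per round. Thus the algorithm calls $\Mean$ and $\Shape$ only $\mathrm{poly}(d,T)$ times. Each call concerns a density proportional to $e^{-\phi}$ on a ball intersected with at most $T+1$ known half-spaces. This set lies in $\eps^{-1}\ball$ and contains a known ball of radius $\eps/8$; for $\mathcal C$, see the proof of Lemma~\ref{center}. On it, $\phi$ is explicit, convex and $\mathrm{poly}(d,T)$-Lipschitz. Such a density can be sampled to total variation distance $\alpha'$ in $\mathrm{poly}(d,T,1/\alpha')$ operations \citep{lv}.

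In isotropic position, all one-dimensional marginals have bounded fourth moments, as in the proof of Lemma~\ref{tools}(ii). Take $\mathrm{poly}(d,1/\kappa,1/\alpha'')$ independent samples. By Chebyshev's inequality, with probability at least $1-\alpha''$ their average is a valid $\Mean$, and $3/4$ times their covariance lies between $\Sigma/2$ and $\Sigma$. Use fresh samples for each call, choose $\alpha'$ and $\alpha''$ to be sufficiently small inverse polynomials in $d$, $T$ and $1/\alpha$, and take a union bound. Then all calls are valid with probability at least $1-\alpha$, even against an adaptive adversary. The same union bound covers all phases of Algorithm~\ref{alg:coco}. The oracle budget and the membership $x_t\in\X$ do not depend on this event.

\section{Proof of Theorem \ref{lower}}\label{lowerproof}
By rescaling we may take $D=4$ and $G=3$.

\paragraph{Construction:} Let $1\le M\le B$ be integers, and put $k=80B$ and $H=kB$. Suppose that $MH\le T$ and $(2k+1)M\le d$. Arrange the first $(2k+1)M$ coordinates in $M$ groups $(\lambda_i,\xi_i,p_i)\in\R\times\R^k\times\R^k$. A \emph{vertex of group $i$} equals $(1,s/\sqrt k,e_l)$ in that group and is zero elsewhere, where $s\in\{\pm1\}^k$ and $e_l$ is a standard basis vector. Let $\X$ be the convex hull of all vertices. Its diameter is at most $2\sqrt3\le4$. The point $x_0$ is a fixed vertex, and the oracle returns the first minimizing vertex in a fixed order.

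Draw $\sigma_1,\dots,\sigma_M\in\{\pm1\}^k$ independently and uniformly. The first $MH$ rounds form $M$ stages, each with $k$ blocks of $B$ rounds. In block $b$ of stage $i$, let
\[
g_t(x)=\Big(\sum_{j=1}^b\big(\xi_{i,j}-\lambda_i\sigma_{i,j}/\sqrt k\big)^2+\big\|p_i-\lambda_i\one/k\big\|^2\Big)^{1/2}.
\]
All costs and constraints after round $MH$ are zero. Each $g_t$ is convex and $3$-Lipschitz. Let $u_i\in\X$ equal $(1,\sigma_i/\sqrt k,\one/k)$ in group $i$ and zero elsewhere. Every $g_t$ vanishes at every $u_i$, so Assumption~\ref{a2} holds. The costs are specified below, and $f_t$ will depend on no signs other than those in $g_t$.

\begin{lemma}[\citealp{agg}]\label{hull}
Almost surely, $x_t$ lies in the convex hull of $x_0$ and the oracle outputs received before $x_t$ is played.
\end{lemma}
\begin{proof}
Fix the functions. For each set $F$ of vertices containing $x_0$, consider $\conv F$ with the oracle that returns the first minimizer in $F$. There are finitely many such sets, so for almost every random seed the policy is feasible on all of them. Fix such a seed, and let $F$ consist of $x_0$ and the outputs received on $\X$ before $x_t$. The runs on $\X$ and on $\conv F$ agree up to the choice of $x_t$. Hence $x_t\in\conv F$.
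\end{proof}

Call a round \emph{late} if its block index satisfies $b>k/2$. Each stage has $H/2$ late rounds.

\begin{lemma}\label{late}
In every late round $t$ of stage $i$,
\[
\E\,g_t(x_t)\ge\frac{\E\,\lambda_i(x_t)-1/2}{6\sqrt k}.
\]
\end{lemma}
\begin{proof}
Let $t$ lie in block $b$. Call a vertex of group $i$ with sign vector $s$ \emph{good} if
\[
\sum_{j=1}^b\frac{\one\{s_j\ne\sigma_{i,j}\}}{b-j+1}<\frac14 .
\]
For $1\le h\le b$, a good vertex has fewer than $h/4$ disagreements in the positions $b-h+1,\dots,b$. By Hoeffding's inequality, a vertex chosen independently of these $h$ signs is good with probability at most $e^{-h/8}$. This applies to the at most $B$ outputs received in block $b-h$. With $h=b$ it also applies to the at most $MH$ vertices known before stage $i$. Including the outputs of block $b$ itself, the expected number of known good vertices is at most
\[
B\sum_{h\ge0}e^{-h/8}+MHe^{-k/16}\le9B+80B^3e^{-5B}\le10B .
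\]
By Markov's inequality, with probability at least $1/2$ there are at most $20B=k/4$ of them.

On this event, write $x_t$ as a convex combination of known vertices, using Lemma~\ref{hull}. The vertices of group $i$ have total weight $\lambda=\lambda_i(x_t)$. Suppose first that the good ones carry weight at least $\lambda/2$, and let $I$ be the set of their simplex indices. Then $|I|\le k/4$ and $\sum_{l\in I}(p_{i,l}-\lambda/k)\ge\lambda/4$. By Cauchy--Schwarz, $g_t(x_t)\ge\lambda/(2\sqrt k)$.

Otherwise the other vertices of group $i$ carry weight at least $\lambda/2$, and so
\[
\sum_{j=1}^b\frac{\lambda/\sqrt k-\sigma_{i,j}\xi_{i,j}}{b-j+1}\ge\frac\lambda2\cdot\frac14\cdot\frac2{\sqrt k}=\frac\lambda{4\sqrt k}.
\]
Since $\sum_{h\ge1}h^{-2}\le9/4$, Cauchy--Schwarz gives $g_t(x_t)\ge\lambda/(6\sqrt k)$. This bound thus holds on the whole event. The lemma follows because $g_t\ge0$ and $\lambda\le1$.
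\end{proof}

\paragraph{Proof of part (a):} Take $M=1$, $B=\lfloor\min\{(d-1)/160,\sqrt{T/80}\}\rfloor\ge1$ and $f_t=g_t$. Then $\lambda_1\equiv1$ on $\X$, and Lemma~\ref{late} gives
\[
\E\,\Reg_T(u_1)=\E\,\CCV_T\ge\frac H{24\sqrt k}=\frac{\sqrt{80}}{24}B^{3/2}=\Omega\big(\min\{d^{3/2},T^{3/4}\}\big).
\]
Some fixed choice of signs attains at least this average.

\paragraph{Proof of part (b):} Take
\[
M=\Big\lfloor\frac\gamma2\log_{17}T\Big\rfloor,\qquad B=\Big\lfloor\sqrt{T/(80M)}\Big\rfloor .
\]
For large $T$ we have $1\le M\le B$ and $H\ge T/(4M)$. Moreover, $(2k+1)M\le161BM\le8\sqrt{T\log T}\le d$. In stage $i$, use the cost $f_t(x)=-a_i\lambda_i(x)$ with $a_i=17^{i-M}$. Then $\sum_{j<i}a_j\le a_i/16$. For large $T$, the assumed regret bound satisfies
\[
12\,T^{1-\gamma}\le\frac{T^{1-\gamma/2}}{64M}\le\frac{a_1H}{16}.
\]

Fix $i$, and consider the instance in which all costs after stage $i$ are replaced by zero. This does not change the actions up to the end of stage $i$. The benchmark $u_i$ has total cost $-a_iH$, while the policy's cost before stage $i$ is at least $-a_iH/16$. Applying the regret bound for each choice of signs and averaging, we get
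\[
a_i\sum_{t\in\text{stage }i}\big(1-\E\,\lambda_i(x_t)\big)-\frac{a_iH}{16}\le\frac{a_1H}{16}\le\frac{a_iH}{16}.
\]
So the sum is at most $H/8$, on the original instance as well. Its terms are nonnegative. Summing Lemma~\ref{late} over the late rounds therefore shows that stage $i$ has expected violation at least $(H/4-H/8)/(6\sqrt k)$. Over all stages,
\[
\E\,\CCV_T\ge\frac{MH}{48\sqrt k}=\frac{\sqrt{80}}{48}MB^{3/2}=\Omega\big(T^{3/4}M^{1/4}\big)=\Omega\big(T^{3/4}(\gamma\log T)^{1/4}\big).
\]
Fixing signs that attain at least this average completes the proof.\qed

\end{document}
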